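\documentclass{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=magenta]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{cl}[thm]{Claim}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newenvironment{claimproof}{\begin{proof}[Proof of claim]}{\end{proof}}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\act}{act}
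\DeclareMathOperator{\tr}{tr}

\title{The Complexity of Monotonic Decompositions of Cut Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents
\newpage

\begin{abstract}
A submodular function on a finite set can be split into an increasing and a decreasing submodular part. Bérczi, Gehér, Imolay, Lovász and Schwarcz studied how small these parts can be made for the cut function of a weighted graph. The optimum lies between the maximum weight of a cut and the total edge weight, and for $K_5$-free graphs it is known to be determined by a fractional triangle packing. We settle both the approximate and the exact complexity of the general problem.

Decomposing each edge separately gives a $2$-approximation of the optimum. We prove that achieving any smaller constant ratio is NP-hard, even on graphs whose maximum cut is known almost exactly. The main tool is an explicit triangle-free graph that decomposes as efficiently as a complete graph after a polynomially small perturbation of its weights. We then show that it is EXP-complete to decide whether the optimum equals the maximum weight of a cut, even if a maximum cut is given. The optimum cannot be computed in polynomial time even for edge weights in $\{1,\dots,5\}$; this needs no complexity assumption.
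\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{sec:intro}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The Jordan decomposition splits a signed measure into an increasing and a decreasing part, and its two parts are as small as possible. For submodular set functions, a similar splitting allows one to extend Choquet's integral~\cite{choquet} beyond the monotone case; see Lovász~\cite{lovasz23}. Bérczi, Gehér, Imolay, Lovász and Schwarcz~\cite{bgils} investigated \emph{monotonic sum-decompositions} $\varphi=\varphi_1+\varphi_2$, in which the increasing part $\varphi_1$ and the decreasing part $\varphi_2$ are themselves submodular and vanish on the empty set. They showed that the existence of such decompositions on infinite domains is governed by their size on finite ones. This led them to the parameter $\|\varphi\|_+$, the least possible value of $\varphi_1$ on the ground set.

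Their main test case was the cut function $d_w$ of a graph with nonnegative edge weights $w$. If $\|d_w\|$ is the maximum weight of a cut and $|w|$ is the total weight, then
\begin{equation}\label{eq:trivial}
|w|/2\le\|d_w\|\le\|d_w\|_+\le|w|,
\end{equation}
where the last bound comes from decomposing the edges one at a time. They proved that $\|d_w\|_+=|w|$ for triangle-free graphs, and that $\|d_w\|_+=\|d_w\|$ for unweighted complete graphs and planar triangulations. In general $\|d_w\|_+\le|w|-\nu^*_w$, where $\nu^*_w$ is the fractional triangle packing number. Wang, Wang and Yue~\cite{wwy} recently showed that this is an equality for all $K_5$-free graphs, which gives a polynomial-time algorithm for that class. By~\cite[Lemma~2.6]{wwy}, the parameter is also the minimum rank of a real-valued polymatroid whose connectivity function, in the sense of~\cite{jmw}, is $d_w$.

These results raise the hope that $\|d_w\|_+$ is a tractable relaxation of \textsc{Max-Cut}, described by some packing formula. It was observed in~\cite[Section~7]{bgils} that one should not expect to construct decompositions whose size is within a factor less than $1.138\ldots$ of the \emph{maximum cut}. Such a construction would beat the algorithm of Goemans and Williamson~\cite{gw}, which is optimal under the Unique Games Conjecture~\cite{kkmo} and, according to a recent preprint~\cite{openai}, already under $\mathrm{P}\ne\mathrm{NP}$. This observation does not address the computation of the \emph{optimal decomposition}, because the ratio $\|d_w\|_+/\|d_w\|$ itself varies between $1$ and $2$. To our knowledge, not even the NP-hardness of computing $\|d_w\|_+$ has been established.

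%%%%%%%%%%%%%%%%
\subsection{Our contribution}
%%%%%%%%%%%%%%%%

We first determine the approximation threshold. For every $\varepsilon>0$, it is NP-hard to distinguish between
\[
\|d_w\|_+\le(1/2+\varepsilon)\,|w|\qquad\text{and}\qquad\|d_w\|_+\ge(1-\varepsilon)\,|w|,
\]
that is, between the two ends of~\eqref{eq:trivial} (Theorem~\ref{thm:approx}). Thus, unless $\mathrm{P}=\mathrm{NP}$, the edge-by-edge decomposition has the best constant approximation ratio of any polynomial-time algorithm. The maximum cut is about $|w|/2$ in both cases, so the difficulty does not come from \textsc{Max-Cut}.

The proof rests on two structural results about adding a small amount of weight to a triangle-free graph. If the resulting graph has clique number $\omega$, then $|w|-\|d_w\|_+$ is at most $2\omega$ times the added weight (Theorem~\ref{thm:clique}). On the other hand, if large cliques may be created, then a polynomially small fraction of added weight can bring $\|d_w\|_+$ down to almost $|w|/2$ (Theorem~\ref{thm:gadget}). The parameter therefore detects whether a graph of negligible weight contains large cliques.

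Next, we determine the complexity of the exact problem. Deciding whether $\|d_w\|_+=\|d_w\|$ is EXP-complete, even if a maximum cut is given. Comparing $\|d_w\|_+$ with a given integer is EXP-complete already for weights in $\{1,\dots,5\}$ (Theorem~\ref{thm:exact}). Hence no polynomial-time algorithm computes $\|d_w\|_+$, and unless $\mathrm{NP}=\mathrm{EXP}$, the formula for $K_5$-free graphs has no extension to all graphs with efficiently checkable certificates. The graphs in this reduction have only six maximal cliques.

\medskip

Section~\ref{sec:prelim} fixes the notation and states the two results from complexity theory that we use. Section~\ref{sec:bounds} develops general tools for bounding $\|d_w\|_+$. The approximation threshold is established in Section~\ref{sec:approx}, and the exact problem is treated in Section~\ref{sec:exact}; these two sections can be read independently. Some remaining questions are collected in Section~\ref{sec:open}.

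%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}
\label{sec:prelim}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\paragraph{Basic notation.}
All ground sets are finite, and $[k]\coloneqq\{1,\dots,k\}$. A \emph{weight function} $w$ on $V$ assigns a nonnegative number to each unordered pair of distinct elements. Its \emph{graph} consists of the pairs of positive weight, and $|w|$ is the sum of all weights. The \emph{cut function} $d_w(X)$ is the total weight of the pairs with exactly one element in $X$, and $\|d_w\|\coloneqq\max_X d_w(X)$. We write $\omega(w)$ for the clique number of the graph of $w$, and $\tau(w)$ for the minimum weight of a set of edges that meets all of its triangles. Vectors are measured in the Euclidean norm and matrices in the operator norm.

\paragraph{Multilinear extensions.}
We identify $X\subseteq V$ with the vector $x\in\{-1,1\}^V$ that equals $1$ exactly on $X$. A set function $f$ is then a multilinear polynomial, and we denote its partial derivatives by $\partial_vf$, $\partial_{uv}f$, and so on. A multilinear polynomial attains its extrema over $[-1,1]^V$ at vertices. The function $f$ is \emph{increasing} if $\partial_vf\ge0$ on the cube for all $v$, and \emph{submodular} if $\partial_{uv}f\le0$ on the cube for all $u\ne v$. Reversing the inequalities gives \emph{decreasing} and \emph{supermodular} functions. Since $d_w=\sum_{uv}w(uv)(1-x_ux_v)/2$, we have
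\begin{equation}\label{eq:dder}
\partial_{uv}d_w=-w(uv)/2\qquad\text{and}\qquad\partial_vd_w(\pm\one)=\mp d_w(v)/2,
\end{equation}
where $d_w(v)$ is the weighted degree of $v$.

\paragraph{Monotonic decompositions.}
Following~\cite{bgils}, a \emph{monotonic sum-decomposition} of $d_w$ is a representation $d_w=\varphi_1+\varphi_2$ by submodular functions vanishing on $\emptyset$, with $\varphi_1$ increasing and $\varphi_2$ decreasing. The minimum of $\varphi_1(V)$ over all of these is $\|d_w\|_+$. The maximum absolute value of either part is $\varphi_1(V)=-\varphi_2(V)$, and the decomposition is \emph{$c$-bounded} if $\varphi_1(V)\le c\,\|d_w\|$. In particular, a $1$-bounded decomposition exists if and only if $\|d_w\|_+=\|d_w\|$. By~\eqref{eq:dder}, every monotonic sum-decomposition satisfies
\begin{equation}\label{eq:between}
-w(uv)/2\le\partial_{uv}\varphi_i\le0\qquad(i=1,2).
\end{equation}
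Consequently, the variables of each monomial of $\varphi_i$ form a clique in the graph of $w$; this is~\cite[Lemma~7.2]{bgils}.

\paragraph{Hard problems.}
Our first reduction starts from the gap for the chromatic number obtained by Feige and Kilian~\cite{fk} and derandomized in the proof of~\cite[Theorem~1.2]{zuckerman}. We state it for the complementary graph. These papers work with fractional colorings, and passing to ordinary colorings costs only a logarithmic factor~\cite{lovasz75}.

\begin{prop}[Feige and Kilian; Zuckerman]\label{prop:fk}
For every $\eta\in(0,1/2)$, it is NP-hard to distinguish $N$-vertex graphs whose vertex set can be partitioned into at most $N^\eta$ cliques from those in which every clique has at most $N^\eta$ vertices.
\end{prop}

The second reduction starts from games. The \emph{positions} of a \emph{game of length $T$} are the strings in $\{0,1\}^s$. Each position is a \emph{prover}, \emph{random}, \emph{accepting} or \emph{rejecting} position, and a position $c$ of the first two types has successors $c^0$ and $c^1$. There is an initial position $c^*$ and a clock $\zeta\colon\{0,1\}^s\to\{0,\dots,T\}$ with $\zeta(c^*)=0$ and $\zeta(c^b)=\zeta(c)+1$. A game is specified by $c^*$, by $T$ in binary, and by Boolean circuits computing the types and the successors. The \emph{value} $\val(c)$ is $1$ at accepting positions and $0$ at rejecting ones. It is the maximum of $\val(c^0)$ and $\val(c^1)$ at prover positions, and their average at random positions.

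\begin{prop}[Goldwasser, Kalai and Rothblum; Shamir]\label{prop:games}
It is EXP-hard to distinguish games with $\val(c^*)=1$ from games with $\val(c^*)\le1/2$. If $T$ is given in unary, then the problem is PSPACE-hard.
\end{prop}

To obtain this formulation, recall from~\cite{gkr} that every language in P has a public-coin interactive proof with perfect completeness and soundness error $1/2$ whose verifier uses logarithmic space and polynomial time. By padding, every language in EXP has such a proof with a polynomial-space, exponential-time verifier. The positions are the configurations of the verifier, extended by a step counter; all other strings are rejecting. The second assertion follows in the same way from Shamir's protocol~\cite{shamir}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Bounds on optimal decompositions}
\label{sec:bounds}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In Section~\ref{sec:saving}, we eliminate the monotonicity constraints from the definition of $\|d_w\|_+$ and derive a lower bound in terms of the clique number. In Section~\ref{sec:split}, we show that the optimal decomposition of a complete graph can absorb any small nonnegative perturbation.

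%%%%%%%%%%%%%%%%
\subsection{The saving of a weight function}
\label{sec:saving}
%%%%%%%%%%%%%%%%

We call $\sigma(w)\coloneqq|w|-\|d_w\|_+$ the \emph{saving} of $w$. A set function $\psi$ is \emph{$w$-admissible} if $|\partial_{uv}\psi|\le w(uv)$ on the cube for all $u\ne v$. Writing $g(s)\coloneqq\psi(s\one)$, we define
\begin{equation}\label{eq:Lambda}
\Lambda(\psi)\coloneqq\frac14\Bigl(\sum_{v\in V}\bigl(\partial_v\psi(\one)+\partial_v\psi(-\one)\bigr)-\psi(\one)+\psi(-\one)\Bigr)=\frac18\int_{-1}^1(1-s^2)\,g'''(s)\,ds,
\end{equation}
where the equality follows by integrating by parts twice.

\begin{lem}\label{lem:saving}
$\sigma(w)=\max\{\Lambda(\psi)\mid\psi\text{ is $w$-admissible}\}$.
\end{lem}
\begin{proof}
Let $d_w=\varphi_1+\varphi_2$ be a monotonic sum-decomposition, and put
\[
\psi\coloneqq4\varphi_1-2d_w=2d_w-4\varphi_2.
\]
This function is $w$-admissible by~\eqref{eq:between}. By monotonicity and~\eqref{eq:dder}, the first expression gives $\partial_v\psi(\one)\ge d_w(v)$, and the second gives $\partial_v\psi(-\one)\ge d_w(v)$. As $\psi(\one)-\psi(-\one)=4\varphi_1(V)$, we obtain $\Lambda(\psi)\ge|w|-\varphi_1(V)$.

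Conversely, let $\psi$ be $w$-admissible. The functional $\Lambda$ vanishes on even functions and on affine functions. We may therefore replace $\psi$ by its odd part, which corresponds to the symmetrization used in~\cite{wwy}. Now $\partial_v\psi(\one)=\partial_v\psi(-\one)$, so after adding an affine function we have $\partial_v\psi(\pm\one)=d_w(v)$ for all $v$ and $\psi(-\one)=0$. The functions $\varphi_1\coloneqq d_w/2+\psi/4$ and $\varphi_2\coloneqq d_w/2-\psi/4$ are submodular and vanish on $\emptyset$. Submodularity gives $\partial_v\varphi_1\ge\partial_v\varphi_1(\one)=0$ and $\partial_v\varphi_2\le\partial_v\varphi_2(-\one)=0$. Hence they form a monotonic sum-decomposition, and $\varphi_1(V)=\psi(\one)/4=|w|-\Lambda(\psi)$.
\end{proof}

Taking linear combinations of admissible functions yields the following.

\begin{cor}\label{cor:super}
If $w\ge\sum_i\lambda_iw_i$ for weight functions $w_i$ and reals $\lambda_i\ge0$, then $\sigma(w)\ge\sum_i\lambda_i\sigma(w_i)$.
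\end{cor}

The saving of a triangle-free graph is zero by~\cite[Theorem~7.4]{bgils}. We need a robust version of this fact.

\begin{thm}\label{thm:clique}
Every weight function satisfies $\sigma(w)\le2\,\omega(w)\,\tau(w)$.
\end{thm}
\begin{proof}
Let $\psi$ be $w$-admissible. Its monomials correspond to cliques, so its degree is at most $\omega\coloneqq\omega(w)$. Moreover, $g'''(s)=6\sum_{uvz}\partial_{uvz}\psi(s\one)$, where the sum is over the triangles. Let $S$ be a set of edges of weight $\tau(w)$ that meets every triangle, and assign each triangle to one of its edges in $S$. For $uv\in S$, let $Z_{uv}$ consist of the third vertices of the triangles assigned to $uv$.

Fix $uv\in S$ and $s\in(-1,1)$. Let $p(y)$ be the value of $\partial_{uv}\psi$ at the point whose coordinates are $y$ on $Z_{uv}$ and $s$ elsewhere. The polynomial $p$ has degree at most $\omega$, and $|p|\le w(uv)$ on $[-1,1]$. Bernstein's inequality (see e.g.~\cite{be}) gives
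\[
\sum_{z\in Z_{uv}}\partial_{uvz}\psi(s\one)=p'(s)\le\frac{\omega\cdot w(uv)}{\sqrt{1-s^2}}.
\]
Summing over $S$ and using~\eqref{eq:Lambda}, we get $\Lambda(\psi)\le\frac34\,\omega\,\tau(w)\int_{-1}^1\sqrt{1-s^2}\,ds=\frac{3\pi}{8}\,\omega\,\tau(w)$.
\end{proof}

%%%%%%%%%%%%%%%%
\subsection{Splittable functions}
\label{sec:split}
%%%%%%%%%%%%%%%%

We call a set function \emph{splittable} if it equals $f^\uparrow+f^\downarrow$, where both terms are nonnegative and supermodular, $f^\uparrow$ is increasing and $f^\downarrow$ is decreasing. Splittable functions form a convex cone.

\begin{lem}\label{lem:split}
If $t\in\bR$ and $t-d_w$ is splittable, then $\|d_w\|_+\le t$.
\end{lem}
\begin{proof}
Write $t-d_w=f^\uparrow+f^\downarrow$. As $f^\uparrow(\emptyset)+f^\downarrow(\emptyset)=t$, the functions $\varphi_1\coloneqq f^\downarrow(\emptyset)-f^\downarrow$ and $\varphi_2\coloneqq f^\uparrow(\emptyset)-f^\uparrow$ form a monotonic sum-decomposition of $d_w$. It satisfies $\varphi_1(V)\le f^\downarrow(\emptyset)\le t$.
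\end{proof}

For a set $Q\subseteq V$ of even size, let $\ell_Q(X)\coloneqq|X\cap Q|-|Q|/2$. We say that $X$ \emph{bisects} $Q$ if $\ell_Q(X)=0$. The cut function of the complete graph on $Q$ is $|Q|^2/4-\ell_Q^2$.

\begin{lem}\label{lem:absorb}
Let $|Q|$ be even, and let $p\colon2^V\to[0,1/2]$ be any function depending only on $X\cap Q$. Then $\ell_Q^2+p$ is splittable.
\end{lem}
\begin{proof}
We may assume that $V=Q$, and we write $\ell\coloneqq\ell_Q$. Let $p^\uparrow$ equal $p$ where $\ell\ge0$ and $0$ elsewhere. Define
\[
f^\uparrow\coloneqq\max\{\ell,0\}^2+p^\uparrow,\qquad f^\downarrow\coloneqq\max\{-\ell,0\}^2+(p-p^\uparrow).
\]
If $\ell(X)<0$, then $f^\uparrow(X)=0$. Otherwise, adding an element to $X$ raises the first term of $f^\uparrow$ by at least $1$ and lowers the second by at most $1/2$. Thus $f^\uparrow$ is increasing. For distinct $u,v\notin X$, consider
\[
f^\uparrow(X\cup\{u,v\})-f^\uparrow(X\cup\{u\})-f^\uparrow(X\cup\{v\})+f^\uparrow(X).
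\]
If $\ell(X)\le-2$, both subtracted values are zero. Otherwise $\max\{\ell,0\}^2$ contributes at least $1$, and $p^\uparrow$ contributes at least $-1$. Thus $f^\uparrow$ is supermodular. We used only that $p^\uparrow$ has values in $[0,1/2]$ and vanishes where $\ell<0$, so the same argument applies to $X\mapsto f^\downarrow(Q\setminus X)$.
\end{proof}

For $p=0$, the two lemmas recover the bound of~\cite[Lemma~7.6]{bgils}: for even $r$, the saving of the unweighted complete graph $K_r$ is at least
\begin{equation}\label{eq:Kr}
\binom r2-\frac{r^2}{4}=\gamma_r\binom r2,\qquad\text{where }\gamma_r\coloneqq\frac12-\frac1{2(r-1)}.
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Hardness of approximation}
\label{sec:approx}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In Section~\ref{sec:graph}, we construct a pseudorandom $r$-partite triangle-free graph $H$. In Section~\ref{sec:imitate}, we transfer the saving of $K_r$ to $H$ at the cost of a small additional weight. The reduction is given in Section~\ref{sec:reduction}.

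Throughout the section, $r\ge4$ is a fixed even integer, and the constants in $O(\cdot)$ depend only on $r$. For a sufficiently large integer $k$, we choose a prime $q$ with $k^{16}\le q\le2k^{16}$, and set $\delta\coloneqq1/k$ and $n\coloneqq q^4$. Note that $1/q\le\delta^{16}$.

%%%%%%%%%%%%%%%%
\subsection{A pseudorandom triangle-free graph}
\label{sec:graph}
%%%%%%%%%%%%%%%%

Pseudorandom triangle-free graphs were obtained from codes by Alon~\cite{alon} and from finite geometries by Conlon~\cite{conlon}. Like Conlon, we start from a geometry in which every triangle lies on a line. Ours comes from the classical elliptic quadric, which gives the control over common neighborhoods that we need.

Let $\cN(\alpha)\coloneqq\alpha_1^2-\nu\alpha_2^2$ for $\alpha\in\bF_q^2$, where $\nu$ is a nonsquare, so that $\cN(\alpha)\ne0$ for $\alpha\ne0$. We call the $q^2$ vectors $(1,\alpha,\cN(\alpha))\in\bF_q^4$ \emph{directions}. For the pairs $\{i,j\}\subseteq[r]$, choose pairwise disjoint sets $\Omega_{ij}=\Omega_{ji}$ of $\lfloor q^2/\binom r2\rfloor$ directions each. The graph $H$ has vertex set $V\coloneqq V_1\cup\dots\cup V_r$, where $V_i\coloneqq\{i\}\times\bF_q^4$. Vertices $(i,g)$ and $(j,g')$ are adjacent if $i\ne j$ and $g-g'$ is a nonzero multiple of a member of $\Omega_{ij}$. Every vertex has exactly $D\coloneqq(q-1)|\Omega_{ij}|=\Theta(q^3)$ neighbors in each other class, so $|E(H)|=\binom r2nD$.

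For $u,v\in V$, let $a_{uv}\coloneqq n/D$ if $uv\in E(H)$ and $a_{uv}\coloneqq0$ otherwise, and let $\bar a_{uv}\coloneqq a_{uv}+1=O(q)$. For $v,v'\in V_i$ and $j\ne i$, the normalized codegree is $a^j_{vv'}\coloneqq\frac1n\sum_{s\in V_j}a_{vs}a_{sv'}$. Finally, for $u,z\in V$ we define
\[
\beta_{uz}\coloneqq\frac1{n^2}\sum_{i\ne j}\ \sum_{v,v'\in V_i}a_{uv}a_{vz}a_{uv'}a_{v'z}\,\bigl|a^j_{vv'}-1\bigr|.
\]

\begin{lem}\label{lem:graph}
The graph $H$ has the following properties.
\begin{enumerate}[label=(\alph*)]\itemsep0em
\item It is triangle-free.
\item For $i\ne j$, the matrix $M_{ij}\coloneqq\bigl((a_{uv}-1)/n\bigr)_{u\in V_i,\,v\in V_j}$ has norm $O(1/q)$.
\item $\sum_{u,z\in V}\beta_{uz}=O(n^2/\sqrt q)$.
\end{enumerate}
\end{lem}
\begin{proof}
We first show that any three distinct directions are linearly independent. Suppose that they satisfy a nontrivial relation with coefficients $c_1,c_2,c_3$. By the first three coordinates, the corresponding points of $\bF_q^2$ have the form $\alpha+\lambda_h\alpha'$ with $\alpha'\ne0$ and distinct $\lambda_1,\lambda_2,\lambda_3$, and $\sum c_h=\sum c_h\lambda_h=0$. The last coordinate then gives $\cN(\alpha')\sum c_h\lambda_h^2=0$. This contradicts the nonsingularity of the Vandermonde matrix. As the sets $\Omega_{ij}$ are disjoint, (a) follows.

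Viewed as a matrix indexed by $\bF_q^4$, the matrix $M\coloneqq M_{ij}$ is symmetric, and the additive characters are its eigenvectors. The trivial character has eigenvalue $0$. The character indexed by $\xi\ne0$ has eigenvalue
\[
\frac{q\,|\Omega_{ij}\cap\xi^\perp|-|\Omega_{ij}|}{D}.
\]
The product $\xi\cdot(1,\alpha,\cN(\alpha))$ is a nonzero polynomial in $\alpha$ of degree at most two, so $|\Omega_{ij}\cap\xi^\perp|\le2q$. This proves~(b).

Let $v=(i,g)$ and $v'=(i,g')$ be distinct. A common neighbor in $V_j$ corresponds to a representation $g-g'=\lambda o+\lambda'o'$ with $o,o'\in\Omega_{ij}$ and $\lambda,\lambda'\ne0$. At most $q$ representations have $o=o'$. For each $o$, at most one has $o'\ne o$, since $o'$ lies in the span of $o$ and $g-g'$. Hence there are at most $q^2+q$ such neighbors, and $a^j_{vv'}=O(1)$. On the diagonal, $a^j_{vv}=n/D=O(q)$. The entries of $M^2$ are $(a^j_{vv'}-1)/n$, so
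\[
\sum_{v,v'\in V_i}(a^j_{vv'}-1)^2=n^2\tr M^4\le n^2\|M\|^2\tr M^2=n^2\|M\|^2(n/D-1)=O(n^2/q).
\]
Summing over $u$ and $z$ first, we have
\[
\sum_{u,z\in V}\beta_{uz}=\sum_{i\ne j}\ \sum_{v,v'\in V_i}\Bigl(\sum_{l\ne i}a^l_{vv'}\Bigr)^2\bigl|a^j_{vv'}-1\bigr|.
\]
The terms with $v=v'$ contribute $O(nq^3)=O(n^2/q)$. The others contribute $O(n^2/\sqrt q)$ by the Cauchy--Schwarz inequality. This proves~(c).
\end{proof}

For $x\in[-1,1]^V$, let $m=m(x)\in[-1,1]^r$ be the vector of the averages of $x$ over the classes. For $v\in V_i$, define $b_v=b_v(x)\in\bR^r$ by
\[
b_{v,i}\coloneqq0,\qquad b_{v,j}\coloneqq\frac1n\sum_{s\in V_j}(a_{vs}-1)\,x_s\quad(j\ne i).
\]
For $j\ne i$, the number $m_j+b_{v,j}$ is the average of $x$ over the neighbors of $v$ in $V_j$. In particular, $m+b_v\in[-1,1]^r$. We call $v$ \emph{atypical} if $\|b_v\|\ge\delta$, and denote the set of atypical vertices by $Z=Z(x)$. The errors caused by such vertices will be measured by
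\[
\rho_{uz}\coloneqq\delta\,\bar a_{uz}+\delta^{-7}\beta_{uz}.
\]
These numbers do not depend on $x$. Since $\sum_{u,z}\bar a_{uz}=O(n^2)$, Lemma~\ref{lem:graph}(c) gives
\begin{equation}\label{eq:rho}
\sum_{u,z\in V}\rho_{uz}=O(\delta n^2).
\end{equation}

\begin{lem}\label{lem:atypical}
For all $x\in[-1,1]^V$ and $u,z\in V$, each of the quantities
\[
S_1\coloneqq\frac1n\sum_{v\in Z}\bar a_{uv}\bar a_{uz},\qquad S_2\coloneqq\frac1n\sum_{v\in Z}\bar a_{uv}\bar a_{vz},\qquad S_3\coloneqq\frac{q^3|Z|^2}{n^2}
\]
is $O(\delta^2\rho_{uz})$.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:graph}(b), $\sum_v\|b_v\|^2=O(n/q^2)$, so $|Z|/n=O(q^{-2}\delta^{-2})$. Using $\bar a_{uv}=O(q)$, we get $S_1=O(\delta^{14}\bar a_{uz})$, $S_3=O(\delta^{12})$, and
\[
S_2\le O(\delta^{14})+\frac1{\delta n}\sum_{v\in V}a_{uv}a_{vz}\|b_v\|.
\]
Fix $i\ne j$, and let $\epsilon_v$ be the sign of $b_{v,j}$. By the Cauchy--Schwarz inequality,
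\begin{align*}
\frac1n\sum_{v\in V_i}a_{uv}a_{vz}|b_{v,j}|
&=\frac1n\sum_{s\in V_j}x_s\cdot\frac1n\sum_{v\in V_i}\epsilon_va_{uv}a_{vz}(a_{vs}-1)\\
&\le\Bigl(\frac1{n^2}\sum_{v,v'\in V_i}\epsilon_v\epsilon_{v'}a_{uv}a_{vz}a_{uv'}a_{v'z}(a^j_{vv'}-1)\Bigr)^{1/2}\le\sqrt{\beta_{uz}}.
\end{align*}
Since $\delta^{-1}\sqrt{\beta_{uz}}\le\delta^3+\delta^{-5}\beta_{uz}\le\delta^2\rho_{uz}$, the lemma follows.
\end{proof}

%%%%%%%%%%%%%%%%
\subsection{Imitating a complete graph}
\label{sec:imitate}
%%%%%%%%%%%%%%%%

Let $w_H$ be the weight function that is $1$ on $E(H)$ and $0$ elsewhere. For the reduction, it is essential that the additional weight in the next theorem is both explicit and polynomially small.

\begin{thm}\label{thm:gadget}
In time polynomial in $k$, one can construct a weight function $w'$ on $V$ with values in $\frac1n\bZ$ such that
\[
|w'|=O\bigl(\delta\,|E(H)|\bigr)\qquad\text{and}\qquad\sigma(w_H+w')\ge\gamma_r\,|E(H)|.
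\]
\end{thm}
\begin{proof}
By~\eqref{eq:Kr} and Lemma~\ref{lem:saving}, there is a multilinear polynomial $\Phi$ in $r$ variables with $\Lambda(\Phi)\ge\gamma_r\binom r2$ and $|\Phi_{ij}|\le1$ on $[-1,1]^r$. Here subscripts denote partial derivatives, and a derivative with a repeated index is zero. We fix $\Phi$ independently of $k$.

Let $\chi(b)\coloneqq\chi_0(b/\delta)$, where $\chi_0\colon\bR^r\to[0,1]$ is a fixed smooth function that equals $0$ for $\|b\|\le1$ and $1$ for $\|b\|\ge2$. For $m,b\in\bR^r$, define
\[
R_i(m,b)\coloneqq\Phi_i(m+b)-\Phi_i(m)-\sum_{l}\Phi_{il}(m)\,b_l,\qquad\Delta_{ij}(m,b)\coloneqq\Phi_{ij}(m+b)-\Phi_{ij}(m).
\]
For $v\in V_i$ and $v'\in V_j$, we consider the following functions of $x\in[-1,1]^V$:
\[
y_v\coloneqq x_v-m_i,\qquad g_v\coloneqq\chi(b_v)R_i(m,b_v),\qquad h_{vv'}\coloneqq\tfrac12\chi(b_v)\chi(b_{v'})\bigl(\Delta_{ij}(m,b_v)+\Delta_{ij}(m,b_{v'})\bigr).
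\]
For $i\ne j$, let $B_{ij}\coloneqq\frac1{n^2}\sum_{v\in V_i,\,v'\in V_j}(a_{vv'}-1)x_vx_{v'}$. We set $P\coloneqq P_0+P_1+P_2$, where
\[
P_0\coloneqq\Phi(m)+\sum_{i<j}\Phi_{ij}(m)B_{ij},\qquad P_1\coloneqq\frac1n\sum_{v\in V}y_vg_v,\qquad P_2\coloneqq-\frac1{n^2}\sum_{vv'\in E(H)}a_{vv'}\,y_vy_{v'}h_{vv'}.
\]
The roles of these terms are as follows. The mixed derivatives of $\Phi(m)$ are spread over all pairs from different classes. The second term of $P_0$ moves them onto the edges of $H$, but it creates an error at atypical vertices. The function $P_1$ cancels this error, and $P_2$ repairs the edges with two atypical ends.

Write $\nabla_u\coloneqq n\cdot\partial/\partial x_u$. For $u\in V_i$, we have $\nabla_um_i=1$, and $\nabla_ub_{v,i}=a_{uv}-1$ if $v\notin V_i$. All other coordinates of $m$ and of the vectors $b_v$ are independent of $x_u$. In the next three claims, $u\in V_i$ and $z\in V_j$ are distinct vertices, possibly with $i=j$. The estimates hold uniformly for $x\in[-1,1]^V$, and we abbreviate
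\[
\Delta_u\coloneqq\Delta_{ij}(m,b_u),\qquad\Delta_z\coloneqq\Delta_{ij}(m,b_z),\qquad\Gamma\coloneqq\sum_l\Phi_{ijl}(m)(b_{u,l}+b_{z,l}).
\]

\begin{cl}\label{cl:P0}
$\nabla_u\nabla_zP_0=a_{uz}\Phi_{ij}(m)+\Gamma+O(\rho_{uz})$.
\end{cl}
\begin{claimproof}
Since $\nabla_uB_{il}=b_{u,l}$, we have
\begin{align*}
\nabla_uP_0&=\Phi_i(m)+\sum_l\Phi_{il}(m)b_{u,l}+\sum_{l<l'}\Phi_{ill'}(m)B_{ll'},\\
\nabla_z\nabla_uP_0&=\Phi_{ij}(m)+\Phi_{ij}(m)(a_{uz}-1)+\Gamma+\sum_{l<l'}\Phi_{ijll'}(m)B_{ll'}.
\end{align*}
By Lemma~\ref{lem:graph}(b), $|B_{ll'}|\le\|M_{ll'}\|=O(1/q)$, and $1/q\le\rho_{uz}$.
\end{claimproof}

\begin{cl}\label{cl:P1}
$\nabla_u\nabla_zP_1=a_{uz}(\Delta_u+\Delta_z)-\Gamma+O(\rho_{uz})$.
\end{cl}
\begin{claimproof}
By the product rule,
\[
\nabla_u\nabla_zP_1=\nabla_zg_u+\nabla_ug_z-\frac1n\sum_{v\in V_i}\nabla_zg_v-\frac1n\sum_{v\in V_j}\nabla_ug_v+\frac1n\sum_{v\in V}y_v\nabla_u\nabla_zg_v.
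\]
If $v\notin Z$, then $g_v$ vanishes near $x$. The derivatives of $\chi(b)R_l(m,b)$ of order at most two are $O(\delta^{-2})$ on the relevant bounded domain, and $\nabla_u(m,b_v)=O(\bar a_{uv})$. Hence the three sums contribute $O(\delta^{-2}S_2)$, which is $O(\rho_{uz})$ by Lemma~\ref{lem:atypical}.

By symmetry, it remains to prove that
\begin{equation}\label{eq:gu}
\nabla_zg_u=a_{uz}\Delta_u-\sum_l\Phi_{ijl}(m)b_{u,l}+O(\delta\,\bar a_{uz}).
\end{equation}
If $i=j$, then $g_u$ does not depend on $x_z$, and both main terms on the right are zero. Let $i\ne j$. The function $(1-\chi)R_i$ is supported on $\|b\|\le2\delta$. On this set, Taylor's formula shows that $R_i=O(\delta^2)$ and that the first derivatives of $R_i$ are $O(\delta)$. The first derivatives of $\chi$ are $O(1/\delta)$, so those of $(1-\chi)R_i$ are $O(\delta)$. Up to an error of $O(\delta\,\bar a_{uz})$, we may therefore replace $\nabla_zg_u$ by
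\[
\nabla_z\bigl(R_i(m,b_u)\bigr)=\frac{\partial R_i}{\partial m_j}+(a_{uz}-1)\frac{\partial R_i}{\partial b_j}=\Bigl(\Delta_u-\sum_l\Phi_{ijl}(m)b_{u,l}\Bigr)+(a_{uz}-1)\Delta_u.
\]
This gives~\eqref{eq:gu}.
\end{claimproof}

\begin{cl}\label{cl:P2}
$\nabla_u\nabla_zP_2=-a_{uz}h_{uz}+O(\rho_{uz})$.
\end{cl}
\begin{claimproof}
Regard $y_vy_{v'}h_{vv'}$ as a function of the \emph{direct} arguments $x_v,x_{v'}$ and the \emph{indirect} arguments $m,b_v,b_{v'}$, all of which are linear in $x$. Its second derivatives in these arguments are $O(\delta^{-2})$, and they vanish unless $v,v'\in Z$. Applying $\nabla_u$ to $x_v$ gives $n$ if $v=u$ and $0$ otherwise. Applying it to the indirect arguments gives $O(\bar a_{uv}+\bar a_{uv'})$.

Now expand $\nabla_u\nabla_zP_2$ by the chain rule. Both derivatives act on direct arguments only if $vv'=uz$, and this gives $-a_{uz}h_{uz}$. The terms in which only $\nabla_u$ acts on a direct argument add up to
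\[
O(\delta^{-2})\cdot\frac1n\sum_{v\in Z}a_{uv}(\bar a_{uz}+\bar a_{vz})=O\bigl(\delta^{-2}(S_1+S_2)\bigr),
\]
and the same holds with $u$ and $z$ interchanged. The remaining terms add up to $O(\delta^{-2}S_3)$. The claim follows from Lemma~\ref{lem:atypical}.
\end{claimproof}

Put $\theta\coloneqq\chi(b_u)\chi(b_z)/2$. Adding up the three claims, we obtain
\[
\nabla_u\nabla_zP=a_{uz}\bigl[\Phi_{ij}(m)+(1-\theta)(\Delta_u+\Delta_z)\bigr]+O(\rho_{uz}).
\]
If both $\|b_u\|$ and $\|b_z\|$ are at least $2\delta$, then $\theta=1/2$, and the bracket is the average of $\Phi_{ij}(m+b_u)$ and $\Phi_{ij}(m+b_z)$. Otherwise, say, $\|b_z\|<2\delta$. Then $\Delta_z=O(\delta)$, and the bracket equals $\theta\,\Phi_{ij}(m)+(1-\theta)\Phi_{ij}(m+b_u)+O(\delta)$. In both cases its absolute value is at most $1+O(\delta)$. Thus there is an integer $C$, depending only on $r$, such that
\begin{equation}\label{eq:hessian}
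|\nabla_u\nabla_zP|\le a_{uz}+C\rho_{uz}\qquad\text{on }[-1,1]^V\text{ for all }u\ne z.
\end{equation}

Let $w'(uz)$ be $C\rho_{uz}D/n$ rounded up to a multiple of $1/n$. These numbers can be computed in polynomial time, and~\eqref{eq:rho} gives $|w'|=O(\delta nD+n)=O(\delta|E(H)|)$. Let $\psi$ be the set function obtained by restricting $nD\cdot P$ to $\{-1,1\}^V$. At a vertex of the cube, $\partial_{uz}\psi$ is the average of $\frac Dn\nabla_u\nabla_zP$ over the two-dimensional face through that vertex in the directions $u$ and $z$. Hence $\psi$ is $(w_H+w')$-admissible by~\eqref{eq:hessian}.

Finally, $\Lambda(\psi)$ depends only on the values at vertices $x$ that differ from $\one$ or from $-\one$ in at most one coordinate. At such a point $\|b_v\|\le2/D<\delta$ for all $v$, so $P_1=P_2=0$. Also $B_{ij}=0$, because $x$ is constant on $V_i$ or on $V_j$. Therefore $\psi(x)=nD\,\Phi(m)$ at these points. This gives $\psi(\pm\one)=nD\,\Phi(\pm\one)$ and $\partial_u\psi(\pm\one)=D\,\Phi_i(\pm\one)$ for $u\in V_i$. We conclude that $\Lambda(\psi)=nD\,\Lambda(\Phi)\ge\gamma_r|E(H)|$, and the theorem follows from Lemma~\ref{lem:saving}.
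\end{proof}

%%%%%%%%%%%%%%%%
\subsection{The reduction}
\label{sec:reduction}
%%%%%%%%%%%%%%%%

We are ready to prove our first main result.

\begin{thm}\label{thm:approx}
For every $\varepsilon\in(0,1/4)$, it is NP-hard to distinguish weight functions with $\|d_w\|_+\le(1/2+\varepsilon)|w|$ from those with $\|d_w\|_+\ge(1-\varepsilon)|w|$. This holds even if the weights are polynomially bounded integers and $\|d_w\|\le(1/2+\varepsilon)|w|$ in both cases.
\end{thm}
\begin{proof}
Fix an even $r\ge4$ with $\gamma_r\ge(1-\varepsilon)/2$, and let $\eta\coloneqq1/400$. Let $F$ be an instance of the problem in Proposition~\ref{prop:fk}, with a vertex set $W$ of sufficiently large size $N$. Construct $H$ and $w'$ for $k\coloneqq\lfloor N^{1/100}\rfloor$. Then $n\le16N^{0.64}\le N^{1-2\eta}$.

We define a weight function $w\coloneqq w_0+w_1$ on $V\times W$. A pair $\{(u,p),(z,p')\}$ has weight zero if $u=z$. For $u\ne z$, its $w_0$-weight is $w_H(uz)$, and its $w_1$-weight is
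\[
\begin{cases}
\lceil2N^{2\eta}\rceil\cdot w'(uz)&\text{if $u$ and $z$ lie in different classes, or if $pp'\in E(F)$,}\\
0&\text{otherwise.}
\end{cases}
\]
The construction takes polynomial time, and $n\cdot w$ has polynomially bounded integer values. We have
\begin{equation}\label{eq:w1}
|w_0|=N^2|E(H)|\qquad\text{and}\qquad|w_1|=O(N^{2\eta-1/100})\,|w_0|=O(N^{-2\eta})\,|w_0|.
\end{equation}

\begin{cl}\label{cl:yes}
If $W$ can be partitioned into at most $N^\eta$ cliques of $F$, then $\sigma(w)\ge(\gamma_r-o(1))|w|$.
\end{cl}
\begin{claimproof}
Call a clique of the partition \emph{large} if it has at least $N^{1-2\eta}$ vertices. The union $U$ of the large cliques has at least $N-N^{1-\eta}$ elements. Independently for each $i\in[r]$, choose a large clique $K$ with probability $|K|/|U|$, and then a uniformly random injection $V_i\to K$. Together, these injections form a map $\pi\colon V\to U$. Let $w_\pi$ be the copy of $w_H+w'$ on the vertices $(v,\pi(v))$.

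Consider the probability that $\pi(u)=p$ and $\pi(z)=p'$, where $u\ne z$. If $u$ and $z$ lie in different classes, it is at most $|U|^{-2}$. If they lie in the same class, it is zero unless $p$ and $p'$ are distinct vertices of a large clique $K$. In that case $pp'\in E(F)$, and the probability is
\[
\frac1{|U|(|K|-1)}\le\frac{2N^{2\eta}}{|U|^2}.
\]
Hence $w\ge|U|^2\,\bE[w_\pi]$. By Corollary~\ref{cor:super} and Theorem~\ref{thm:gadget}, $\sigma(w)\ge|U|^2\gamma_r|E(H)|$, and the claim follows from~\eqref{eq:w1}.
\end{claimproof}

\begin{cl}\label{cl:no}
If every clique of $F$ has at most $N^\eta$ vertices, then $\sigma(w)=o(|w|)$.
\end{cl}
\begin{claimproof}
Two vertices of $V_i\times W$ can be adjacent only if their second coordinates are adjacent in $F$. Hence $\omega(w)\le rN^\eta$. The graph of $w_0$ is triangle-free, so the edges outside it meet all triangles, and $\tau(w)\le|w_1|$. Theorem~\ref{thm:clique} and~\eqref{eq:w1} give $\sigma(w)=O(N^{-\eta})|w|$.
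\end{claimproof}

The two claims establish the gap, and it remains to bound the maximum cut. Averaging over all maps $V\to W$ shows that $\|d_{w_0}\|\le N^2\|d_{w_H}\|$. By Theorem~\ref{thm:gadget},
\[
\|d_{w_H}\|\le\|d_{w_H+w'}\|\le\|d_{w_H+w'}\|_+\le\bigl(1-\gamma_r+O(\delta)\bigr)|E(H)|.
\]
Thus $\|d_w\|\le\|d_{w_0}\|+|w_1|\le(1/2+\varepsilon)|w|$ for large $N$.
\end{proof}

Together with~\eqref{eq:trivial}, the theorem gives the following.

\begin{cor}\label{cor:approx}
Let $\varepsilon\in(0,1/2)$. It is NP-hard to approximate $\|d_w\|_+$ within a factor $2-\varepsilon$, whereas $|w|$ is a $2$-approximation. It is also NP-hard to distinguish cut functions that have a $(1+\varepsilon)$-bounded monotonic sum-decomposition from those that have no $(2-\varepsilon)$-bounded one.
\end{cor}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Hardness of exact computation}
\label{sec:exact}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

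The value $\|d_w\|_+$ is the optimum of a linear program of exponential size, so it can be computed in exponential time. We show that the problem is complete for exponential time. In Section~\ref{sec:couplings}, we express winning a game as the existence of three probability distributions with common marginals. In Section~\ref{sec:cuts}, we encode this condition in a cut function.

The first step is modeled on the usual linear program for Markov decision processes, whose P-completeness is due to Papadimitriou and Tsitsiklis~\cite{pt}. Kalai, Raz and Regev~\cite{krr} earlier derived the hardness of approximate linear programming from proof systems for delegating computation. The second step uses locally consistent distributions, as in the relaxations of Sherali and Adams~\cite{sa}.

%%%%%%%%%%%%%%%%
\subsection{From games to couplings}
\label{sec:couplings}
%%%%%%%%%%%%%%%%

Fix a game of length $T$ with positions $\{0,1\}^s$, and put $\kappa\coloneqq1/(2T+2)$. A \emph{state} is a string $\xi\in\Sigma\coloneqq\{0,1\}^{s+2}$. We denote its first bit by $\act(\xi)$, and call $\xi$ \emph{active} if this bit is $1$. An active state is written as $(1,c,b)$, where $c$ is a position and $b$ is a bit.

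We define relations $\cR_1,\cR_2,\cR_3\subseteq\Sigma\times\Sigma$. Each contains the pair $(\zero,\zero)$ of all-zero strings. Their other members are the pairs $\bigl((1,c,b),(1,c',b')\bigr)$ that satisfy the following conditions.
\begin{itemize}\itemsep0em
\item For $\cR_1$: $c'=c$ and $b'=b$.
\item For $\cR_2$: $c'=c$ and $b'=1-b$.
\item For $\cR_3$: either $c$ is a prover position and $c'\in\{c^0,c^1\}$, or $c$ is random and $c'=c^b$, or $c$ is accepting and $c'=c^*$.
\end{itemize}

\begin{lem}\label{lem:win}
If $\val(c^*)=1$, then there is a distribution $\mu$ on the active states such that each $\cR_j$ supports a distribution $\pi_j$ whose two marginals both equal $\mu$.
\end{lem}
\begin{proof}
Consider the following Markov chain on the positions of value $1$. At $c$, draw a uniform bit $b$. Move to a fixed successor of value $1$ if $c$ is a prover position, to $c^b$ if $c$ is random, and to $c^*$ if $c$ is accepting. Let $c$ have a stationary distribution, let $b$ be the bit drawn, and let $c'$ be the next position. Let $\mu$ be the distribution of $(1,c,b)$. We obtain $\pi_1$, $\pi_2$ and $\pi_3$ by pairing this state with itself, with $(1,c,1-b)$, and with $(1,c',b')$, respectively, where $b'$ is an independent uniform bit.
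\end{proof}

\begin{lem}\label{lem:lose}
If $\val(c^*)\le1/2$, then there are functions $f_{ij}\colon\Sigma\to[-2,2]$ for $i\in[2]$ and $j\in[3]$ such that $f_{i1}+f_{i2}+f_{i3}=0$ for both $i$, and
\[
f_{1j}(\xi)+f_{2j}(\xi')\ge\kappa_j\act(\xi)\qquad\text{for all }(\xi,\xi')\in\cR_j,
\]
where $\kappa_1=\kappa_2=0$ and $\kappa_3=\kappa$.
\end{lem}
\begin{proof}
For an active state $\xi=(1,c,b)$, let $U(\xi)\coloneqq\val(c)-\kappa\,\zeta(c)$. Let $J(\xi)\coloneqq\val(c^b)-\val(c)$ if $c$ is random, and $J(\xi)\coloneqq0$ otherwise. On inactive states, set $U=J=0$. Both functions are bounded by $1$ in absolute value, and flipping $b$ changes the sign of $J$. Define
\[
f_{21}=-f_{11}\coloneqq U+J/2,\qquad f_{12}=f_{22}\coloneqq-J/2,\qquad f_{13}\coloneqq U+J,\qquad f_{23}\coloneqq-U.
\]
The two identities hold, and the inequality is an equality on $\cR_1$, on $\cR_2$ and at $(\zero,\zero)$. For an active pair in $\cR_3$, we need $U(\xi)+J(\xi)-U(\xi')\ge\kappa$. At a prover or random position, this holds because $\val(c)+J(\xi)\ge\val(c')$ and the clock advances by one. At an accepting position, the left-hand side is at least $1-\kappa T-1/2=\kappa$.
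\end{proof}

%%%%%%%%%%%%%%%%
\subsection{From couplings to cuts}
\label{sec:cuts}
%%%%%%%%%%%%%%%%

Each $\cR_j$ is recognized by a circuit of polynomial size. Introducing a variable for each gate, we obtain a CNF formula $F_j$ with two arguments in $\Sigma$ and some auxiliary variables, whose satisfying assignments project onto $\cR_j$. We may assume that each variable occurs in at most three clauses, and at most once in each. To achieve this, replace each occurrence of a variable by a new copy, and join the variable and its copies by a cycle of implications.

The vertex set $V$ is the disjoint union of five \emph{blocks} $A_1,A_2,B_1,B_2,B_3$. Each block has its own Boolean variables, and it consists of the two literals $p,\bar p$ of each variable $p$. Every block $R$ has a \emph{reference variable} $z_R$. In addition, $A_i$ has $s+2$ \emph{state variables}. The block $B_j$ has the variables of $F_j$, together with $h-1$ new \emph{slack variables} for each clause with $h$ literals. Let $\cQ$ consist of the following sets, all of even size:
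\begin{enumerate}[label=(\roman*)]\itemsep0em
\item the six sets $C_{ij}\coloneqq A_i\cup B_j$;
\item the pair $\{p,\bar p\}$, for every variable $p$;
\item for each clause of $F_j$, the set formed by its literals, the positive literals of its slack variables, and $z_{B_j}$;
\item for all $i$ and $j$, the pair $\{z_{A_i},\bar z_{B_j}\}$ and the pairs $\{p,\bar p'\}$, where $p$ is a state variable of $A_i$ and $p'$ is the corresponding variable in the $i$th argument of $F_j$.
\end{enumerate}
Let $w(uv)$ be the number of members of $\cQ$ containing both $u$ and $v$. This is at most $3+1$ within $A_i$, at most $2+3$ within $B_j$, and at most $2$ between blocks. Every member of $\cQ$ lies in some $C_{ij}$, and these six sets are the maximal cliques of the graph of $w$. With the integer $t\coloneqq\sum_{Q\in\cQ}|Q|^2/4$, we have
\begin{equation}\label{eq:squares}
t-d_w=\sum_{Q\in\cQ}\ell_Q^2.
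\end{equation}

Given $X\subseteq V$, we call a literal of a block $R$ \emph{true} if $X$ separates it from $z_R$. The truth values of the positive literals determine a state $\alpha_i(X)$ in $A_i$, and two arguments $\beta_{1j}(X),\beta_{2j}(X)\in\Sigma$ in $B_j$. We say that $X$ is \emph{valid on $C_{ij}$} if it bisects every member of $\cQ$ contained in $C_{ij}$. In this case,
\begin{equation}\label{eq:valid}
\bigl(\beta_{1j}(X),\beta_{2j}(X)\bigr)\in\cR_j\qquad\text{and}\qquad\alpha_i(X)=\beta_{ij}(X).
\end{equation}
Indeed, the sets~(ii) make the truth values consistent. A bisected set~(iii) of size $2h$ has $h$ true members, so at least one of them is a literal of the clause. The sets~(iv) and~(ii) give the equality.

Conversely, we \emph{encode} a state in $A_i$ by the set of literals that it makes true, with the reference variable set to false. We encode a pair from $\cR_j$ in $B_j$ in the same way. For this we fix an extension of the pair to a satisfying assignment of $F_j$, and choose the slack variables so that every set~(iii) is bisected. If a state is the $i$th member of a pair from $\cR_j$, then the union of the two encodings is valid on $C_{ij}$.

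Finally, let $e$ be the edge joining $z_{A_1}$ to the positive literal of the first state variable of $A_1$, so that $w(e)=3$. Its cut function is $d_e(X)=1-\ell_e(X)^2=\act(\alpha_1(X))$. For $\lambda\in[0,1]$, let $w_\lambda$ be obtained from $w$ by adding $\lambda$ to the weight of $e$.

\begin{lem}\label{lem:maxcut}
For every $\lambda\in[0,1]$, we have $\|d_{w_\lambda}\|=t$, and a maximum cut can be found in polynomial time.
\end{lem}
\begin{proof}
Encoding $\zero$ in each $A_i$ and $(\zero,\zero)$ in each $B_j$ gives a cut of weight $t$. If $X$ bisects all members of $\cQ$, then~\eqref{eq:valid} gives $(\alpha_1(X),\alpha_2(X))\in\cR_1\cap\cR_2=\{(\zero,\zero)\}$, so $d_e(X)=0$. Every other set satisfies $d_w(X)\le t-1$ by~\eqref{eq:squares}.
\end{proof}

\begin{lem}\label{lem:complete}
If $\val(c^*)=1$, then $\|d_{w_\lambda}\|_+=t+\lambda$ for every $\lambda\in[0,1]$.
\end{lem}
\begin{proof}
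The function $t+\lambda-d_{w_\lambda}=\sum_Q\ell_Q^2+\lambda\ell_e^2$ is splittable by Lemma~\ref{lem:absorb}, so the upper bound follows from Lemma~\ref{lem:split}.

For the lower bound, take the distributions provided by Lemma~\ref{lem:win}. Define a distribution $\mu_{ij}$ on the subsets of $C_{ij}$ by drawing a pair from $\pi_j$, encoding it in $B_j$, and encoding its $i$th member in $A_i$. The resulting set is always valid on $C_{ij}$. The marginal of $\mu_{ij}$ on $A_i$ does not depend on $j$, and its marginal on $B_j$ does not depend on $i$.

Let $\cF$ be the span of the monomials $\prod_{v\in K}x_v$, where $K$ is contained in some $C_{ij}$. Define a linear functional $\cL$ on $\cF$ by mapping such a monomial to its expectation under $\mu_{ij}$. Two distinct sets $C_{ij}$ are disjoint or meet in a block, so $\cL$ is well defined. We have $\cL(1)=1$ and $\cL(\ell_Q^2)=0$ for $Q\in\cQ$. Also $\cL(d_e)=1$, as $\mu$ is supported on active states. Therefore $\cL(d_{w_\lambda})=t+\lambda$.

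\begin{cl}\label{cl:local}
If $f\in\cF$ is nonnegative and depends only on a vertex $v$ and its neighbors, then $\cL(f)\ge0$.
\end{cl}
\begin{claimproof}
Let $R$ be the block of $v$. The closed neighborhood of $v$ is the union of the sets $C_{ij}$ that contain $R$. These sets are disjoint outside $R$, and their distributions agree on $R$. Draw a subset of $R$ from the common marginal, and extend it to each of these sets according to the conditional distribution of $\mu_{ij}$. Denote the union by $X$. Every monomial of $f$ lies in one of these sets $C_{ij}$, so $\cL(f)=\bE[f(X)]\ge0$.
\end{claimproof}

Let $d_{w_\lambda}=\varphi_1+\varphi_2$ be a monotonic sum-decomposition. Both parts belong to $\cF$ by~\eqref{eq:between}. Order the vertices as $v_1,v_2,\dots$, and let $Y_h\coloneqq\{v_1,\dots,v_h\}$. Then
\begin{align*}
\varphi_1(V)-\varphi_1(X)&=\sum_h\bigl(\varphi_1(X\cup Y_h)-\varphi_1(X\cup Y_{h-1})\bigr),\\
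-\varphi_2(X)&=\sum_h\bigl(\varphi_2(X\setminus Y_h)-\varphi_2(X\setminus Y_{h-1})\bigr).
\end{align*}
Each summand is a nonnegative function of $X$ by monotonicity. Only the monomials containing $v_h$ contribute to the $h$th summand, so it belongs to $\cF$ and depends only on $v_h$ and its neighbors. Claim~\ref{cl:local} gives $\cL(\varphi_1)\le\varphi_1(V)$ and $\cL(\varphi_2)\le0$. Adding these inequalities, we get $t+\lambda\le\varphi_1(V)$.
\end{proof}

\begin{lem}\label{lem:sound}
Let $M\coloneqq120\,t\,(T+1)$. If $\val(c^*)\le1/2$, then $\|d_{w_\lambda}\|_+\le t+\lambda-1/M$ for every $\lambda\in[1/M,1]$.
\end{lem}
\begin{proof}
Using the functions of Lemma~\ref{lem:lose}, define set functions
\[
h_{1j}\coloneqq f_{1j}(\alpha_1)+f_{2j}(\beta_{2j})-\kappa_j\act(\alpha_1),\qquad h_{2j}\coloneqq f_{2j}(\alpha_2)-f_{2j}(\beta_{2j}).
\]
The value $h_{ij}(X)$ depends only on $X\cap C_{ij}$ and lies in $[-5,5]$. By~\eqref{eq:valid}, it is nonnegative if $X$ is valid on $C_{ij}$. Furthermore, $\sum_{i,j}h_{ij}=-\kappa\,d_e$.

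Let $q_{ij}$ be the sum of $\ell_Q^2$ over the members of $\cQ$ contained in $C_{ij}$. Then $0\le q_{ij}\le t$, and $q_{ij}(X)\ge1$ if $X$ is not valid on $C_{ij}$. Put $\theta\coloneqq1/(60t)$, so that $\theta\kappa=1/M$. The function
\[
p_{ij}\coloneqq\theta\,(5q_{ij}+h_{ij})
\]
depends only on $X\cap C_{ij}$ and has values in $[0,1/6]$. By Lemma~\ref{lem:absorb}, $\frac12\ell_{C_{ij}}^2+p_{ij}$ is splittable. Using~\eqref{eq:squares}, we can write
\[
t-d_w-\frac{d_e}{M}=\sum_{Q\in\cQ}\ell_Q^2+\theta\sum_{i,j}h_{ij}=\sum_{i,j}\Bigl(\frac12\ell_{C_{ij}}^2+p_{ij}\Bigr)+\sum_{Q\in\cQ}c_Q\,\ell_Q^2,
\]
where every coefficient satisfies $c_Q\ge1-\frac12-6\cdot5\theta\ge0$. Hence this function is splittable. Adding $(\lambda-1/M)\ell_e^2$ shows that $t+\lambda-1/M-d_{w_\lambda}$ is splittable, and Lemma~\ref{lem:split} applies.
\end{proof}

Our second main result now follows.

\begin{thm}\label{thm:exact}
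The following statements hold, even for graphs with six maximal cliques.
\begin{enumerate}[label=(\alph*)]\itemsep0em
\item For integer weights given in binary, it is EXP-complete to decide whether $d_w$ has a $1$-bounded monotonic sum-decomposition. The problem remains EXP-hard if a maximum cut is given and $\|d_w\|_+-\|d_w\|$ is promised to be $0$ or $1$.
\item For integer weights given in unary, the same problem is PSPACE-hard.
\item For edge weights in $\{1,\dots,5\}$, it is EXP-complete to decide whether $\|d_w\|_+$ is at least a given integer.
\end{enumerate}
\end{thm}
\begin{proof}
The problems belong to EXP by linear programming. Given a game as in Proposition~\ref{prop:games}, we construct $w$, $t$ and $M$ in polynomial time. The weight function $\tilde w\coloneqq M\cdot w_{1/M}$ is integral. By Lemma~\ref{lem:maxcut}, $\|d_{\tilde w}\|=Mt$ and a maximum cut is available. By Lemmas~\ref{lem:complete} and~\ref{lem:sound} and by~\eqref{eq:trivial},
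\[
\|d_{\tilde w}\|_+=\begin{cases}Mt+1&\text{if }\val(c^*)=1,\\ Mt&\text{if }\val(c^*)\le1/2.\end{cases}
\]
As EXP is closed under complementation, this proves~(a). If $T$ is given in unary, then $M$ is polynomially bounded, and~(b) follows in the same way. For~(c), observe that the edge weights of $w_1$ lie in $\{1,\dots,5\}$. The value $\|d_{w_1}\|_+$ equals $t+1$ in the first case, and it is at most $t+1-1/M$ in the second.
\end{proof}

The time hierarchy theorem gives $\mathrm{P}\ne\mathrm{EXP}$, so the next statement is unconditional.

\begin{cor}
No polynomial-time algorithm recognizes the weighted cut functions that have a $1$-bounded monotonic sum-decomposition. No polynomial-time algorithm computes $\lfloor\|d_w\|_+\rfloor$ for all graphs with edge weights in $\{1,\dots,5\}$.
\end{cor}

\begin{rem}
The other type of decomposition considered in~\cite{bgils} is easy for cut functions. Suppose that $d_w=\varphi_1-\varphi_2$, where both functions are increasing, submodular and zero on $\emptyset$. Then $\varphi_2(V)-\varphi_2(V\setminus\{v\})\ge d_w(v)$ for every $v$, so submodularity gives $\varphi_1(V)=\varphi_2(V)\ge2|w|$. Equality holds for $\varphi_2(X)=\sum_{v\in X}d_w(v)$.
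\end{rem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions and open problems}
\label{sec:open}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We showed that the optimal monotonic sum-decomposition of a weighted cut function has approximation threshold exactly $2$, unless $\mathrm{P}=\mathrm{NP}$, and that the exact problem is EXP-complete. The same statements therefore hold for the minimum rank of a real-valued polymatroid with a prescribed cut function as its connectivity function. The following questions are not settled by our reductions.
\medskip

1. \textbf{Unweighted graphs.} Theorem~\ref{thm:approx} and Theorem~\ref{thm:exact}(c) can be read as statements about unweighted multigraphs. \emph{Do they remain true for unweighted simple graphs?}
\medskip

2. \textbf{Bounded clique number.} The problem is solvable in polynomial time for $K_5$-free graphs~\cite{wwy}, while both of our reductions use cliques of polynomial size. \emph{What is the complexity of computing $\|d_w\|_+$ for $K_6$-free graphs?}
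\medskip

3. \textbf{Approximation beyond NP.} Approximating $\|d_w\|_+$ is NP-hard for every constant ratio below $2$. By Theorem~\ref{thm:exact}, it is PSPACE-hard for some inverse polynomial relative error and EXP-hard for some exponentially small one. \emph{Is approximation within some constant ratio already PSPACE-hard?}

\end{document}
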